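# The Exact Limits of Convex Single-Stage Surrogates for Score-Based Multi-Class Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

In score-based abstention, a learner computes one score per label and one more for abstaining, and follows the largest. Mao, Mohri and Zhong obtained Bayes-consistency together with realizable $\mathcal H$-consistency by solving two convex problems in sequence. We determine when one convex problem is enough. For $n$ labels, abstention cost $c$ and linear hypotheses on $\mathbb R^d$, $d\ge2$, a symmetric or shift-invariant convex surrogate with both properties exists if and only if
$$c\ \ge\ c^*=1-\frac1{\lfloor nd/(d+1)\rfloor}.$$
Above this threshold, we give an explicit piecewise linear surrogate, whose analysis uses the centerpoint theorem. Below it, we find the exact price of either property. Realizable consistency forces a worst-case excess loss of $c^*-c$ over the Bayes rule. Bayes-consistency forces a worst-case loss on linearly separable data of $2c-c^2$ if $c\le1/2$, and of $1$ if $c>1/2$. Both values exceed the cost of abstaining on every input.

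## 1 Introduction

A classifier that screens medical images or answers customer requests can often pass a difficult input to a person at a known price. Its training loss should then meet two requirements. When the labels are noisy and the model is rich, the classifier should learn to pass on the uncertain inputs. When the model can label every input correctly, it should learn to do so and pass on nothing. The first requirement is *Bayes-consistency*, and the second is *realizable $\mathcal H$-consistency* (Long and Servedio, 2013). Without abstention, the logistic loss meets both and is convex. Can a convex loss do the same when abstention is allowed?

We summarize the closest work here and discuss other work in Appendix A. Mozannar and Sontag (2020) introduced the *score-based formulation*, in which abstention has its own score, and gave a convex Bayes-consistent surrogate for it. Cao et al. (2022) extended the construction to general multi-class losses. Mozannar et al. (2023) showed, in the broader setting of learning to defer, that the usual surrogates are not realizable $\mathcal H$-consistent, and left open the existence of a loss with both guarantees.

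Mao, Mohri and Zhong (2024a) proved $\mathcal H$-consistency bounds for the single-stage score-based surrogates. They obtained both guarantees with a two-stage method, which first trains the label scores and then freezes them to train the abstention score. Each stage can be convex. Later, Mao, Mohri and Zhong (2024b, 2025) obtained both guarantees in a single stage, with non-convex losses. To our knowledge, the existing counterexamples concern particular surrogates. They do not show that a second stage or non-convexity is needed.

We show that one of the two is needed precisely when $c<c^*$. This includes every $c<1/2$ as soon as $n\ge3$. Section 2 gives the definitions. Section 3 constructs a convex surrogate with both guarantees for $c\ge c^*$. Section 4 proves lower bounds for $c<c^*$ and shows that they are tight. Section 5 draws the consequences for two-stage methods and minimizability gaps. Our contributions are the following.

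- A convex single-stage surrogate that admits a linear $\mathcal H$-consistency bound independent of $n$, and is realizable consistent for linear hypotheses when $c\ge c^*$.
- A proof that no symmetric or shift-invariant convex surrogate has both guarantees when $c<c^*$. For arbitrary convex surrogates, the same holds with $\lfloor nd/(d+1)\rfloor$ lowered by one.
- The exact worst-case loss forced by either guarantee, for all $n\ge2$, $d\ge2$ and $c\in(0,1)$.

## 2 Preliminary

Let $\mathcal X=\mathbb R^d$ and $\mathcal Y=\{1,\dots,n\}$, with $n\ge2$. We write $e_y$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $t_+=\max\{t,0\}$. The cost $c\in(0,1)$ is constant, and we set
$$\theta=1-c,\qquad m=\lfloor1/\theta\rfloor,\qquad \kappa=\Big\lfloor\frac{nd}{d+1}\Big\rfloor,\qquad c^*=1-\frac1\kappa.$$
Thus $m\theta\le1<(m+1)\theta$, and $c\ge c^*$ if and only if $m\ge\kappa$.

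**Score-Based Abstention Formulation.** A hypothesis is a map $h\colon\mathcal X\to\mathbb R^{n+1}$. It abstains at $x$ if $h_{n+1}(x)\ge\max_{y\in\mathcal Y}h_y(x)$; we call this decision $n+1$. Otherwise it predicts the smallest label with maximal score. The abstention loss $\mathsf L_{\rm abs}$ is $c$ for abstaining, $1$ for a wrong label and $0$ for the right one.

We denote by $\mathcal H_{\rm all}$ the measurable hypotheses and by $\mathcal H_{\rm lin}$ the linear hypotheses with offsets, that is, the affine maps. A distribution is *realizable* if some $h\in\mathcal H_{\rm lin}$ has zero expected abstention loss. It is *strictly separable* if it has finite support and some $h\in\mathcal H_{\rm lin}$ gives the true label the unique largest score on that support.

**Surrogate Losses.** A surrogate is a function $\mathsf L\colon\mathbb R^{n+1}\times\mathcal Y\to[0,\infty)$, which may depend on $n$, $d$ and $c$. It is *convex* if it is convex in its first argument. We call it *standard* if it has at least one of the following properties.

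- *Symmetry:* it is unchanged when the $n$ labels and their scores are permuted together.
- *Shift-invariance:* $\mathsf L(v+t\mathbf 1,y)=\mathsf L(v,y)$ for all $v$, $t$ and $y$.

The cross-entropy and one-versus-all surrogates are standard. We write $\mathcal E_{\mathsf L}(h)=\mathbb E[\mathsf L(h(x),y)]$ and $\mathcal E^*_{\mathsf L}(\mathcal H)=\inf_{h\in\mathcal H}\mathcal E_{\mathsf L}(h)$. The subscript "abs" denotes the same quantities for $\mathsf L_{\rm abs}$.

**Two Notions of Consistency.** A sequence $h^{(i)}\in\mathcal H$ is *minimizing in $\mathcal H$* if $\mathcal E_{\mathsf L}(h^{(i)})\to\mathcal E^*_{\mathsf L}(\mathcal H)$. Define
$$\beta(\mathsf L)=\sup\ \limsup_i\big[\mathcal E_{\rm abs}(h^{(i)})-\mathcal E^*_{\rm abs}(\mathcal H_{\rm all})\big],\qquad \rho(\mathsf L)=\sup\ \limsup_i\ \mathcal E_{\rm abs}(h^{(i)}).$$
The first supremum is over all distributions and all minimizing sequences in $\mathcal H_{\rm all}$. The second is over realizable distributions and minimizing sequences in $\mathcal H_{\rm lin}$. The surrogate is *Bayes-consistent* if $\beta(\mathsf L)=0$, and *realizable $\mathcal H_{\rm lin}$-consistent* if $\rho(\mathsf L)=0$. We use sequences because a minimizer need not exist on separable data.

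**$\mathcal H$-Consistency Bounds and Minimizability Gaps.** The minimizability gap is $\mathcal M_{\mathsf L}(\mathcal H)=\mathcal E^*_{\mathsf L}(\mathcal H)-\mathbb E_x\big[\inf_{h\in\mathcal H}\mathbb E[\mathsf L(h(x),y)\mid x]\big]$. An $\mathcal H$-consistency bound (Awasthi et al., 2022) states that, for all distributions and all $h\in\mathcal H$,
$$\mathcal E_{\rm abs}(h)-\mathcal E^*_{\rm abs}(\mathcal H)+\mathcal M_{\rm abs}(\mathcal H)\le\Gamma\big(\mathcal E_{\mathsf L}(h)-\mathcal E^*_{\mathsf L}(\mathcal H)+\mathcal M_{\mathsf L}(\mathcal H)\big).\tag{1}$$
We call $\mathcal H$ *symmetric and complete* if $\{h(x):h\in\mathcal H\}=\mathbb R^{n+1}$ for every $x$. Both $\mathcal H_{\rm lin}$ and $\mathcal H_{\rm all}$ qualify.

## 3 A convex single-stage surrogate

### 3.1 Construction

Encode abstention by $w=0\in\mathbb R^n$ and the prediction of label $j$ by $w=e_j$. On these $n+1$ points, the abstention loss equals $c+\theta\sum_jw_j-w_y$. We extend this expression to a non-negative convex function of the scores. For $v\in\mathbb R^{n+1}$, put
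$$w_j=v_j-v_{n+1}+\tau\quad(j\in\mathcal Y),\qquad W=\sum_{j\in\mathcal Y}(w_j)_+.\tag{2}$$
Then $v$ abstains exactly when $\max_jw_j\le\tau$. With $\tau=1/(m+1)$, define
$$\mathsf L_c(v,y)=\Lambda(w)-w_y,\qquad \Lambda(w)=\max\Big\{c+\theta W,\ \ 1+\max_{S\subseteq\mathcal Y,\ 1\le|S|\le m}\frac{\sum_{j\in S}w_j-1}{|S|}\Big\}.\tag{3}$$
This loss is convex, piecewise linear, symmetric and shift-invariant. It is non-negative, as the choice $S=\{y\}$ shows, and it can be evaluated by sorting. For $c<1/2$, it reduces to $\max\{c+\theta W,\max_jw_j\}-w_y$.

The second branch of (3) is the adversarial zero-one loss of Fathony et al. (2018), restricted to sets of at most $m$ labels. The first branch ties the label scores to the abstention score.

### 3.2 Consistency Guarantees

**Theorem 1 ($\mathcal H$-consistency bound).** *For every $c\in(0,1)$ and every symmetric and complete $\mathcal H$, the loss $\mathsf L_c$ satisfies (1) with $\Gamma(t)=(m+2)t$. In particular, $\beta(\mathsf L_c)=0$.*

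See Appendix B.1 for the proof. For $c<1/2$ the constant is $3$, whatever the number of labels.

**Theorem 2 (Realizable $\mathcal H$-consistency).** *Let $c\ge c^*$. For every realizable distribution, $\mathcal E^*_{\mathsf L_c}(\mathcal H_{\rm lin})=0$, and every hypothesis satisfies $\mathcal E_{\rm abs}(h)\le(m+2)\,\mathcal E_{\mathsf L_c}(h)$. In particular, $\rho(\mathsf L_c)=0$.*

The proof is in Appendix B.2. On separable data, one would like to send the abstention score to $-\infty$, but (3) penalizes this. It tolerates up to $m$ label scores far above the abstention score. We therefore look for an affine function that lies everywhere between the largest and the $(m+1)$-th largest of $n$ given affine functions. When $m\ge\kappa$, a centerpoint of their gradients provides one.

Theorem 2 also applies to neural networks with $d$ units in the last hidden layer and an unconstrained affine output layer. It suffices to apply it to the hidden representation of a network with zero loss.

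## 4 Lower bounds for convex surrogates

### 4.1 General Lower Bounds

The next result shows that the condition $c\ge c^*$ is not specific to $\mathsf L_c$. It assumes no smoothness and no particular form of the loss.

**Theorem 3 (Lower bounds).** *Let $d\ge2$ and let $\mathsf L$ be a convex surrogate. Put $k=\kappa$ if $\mathsf L$ is standard, and $k=\kappa-1$ otherwise. Assume that $k\ge2$ and $c<1-1/k$.*

*(a) If $\rho(\mathsf L)=0$, then $\beta(\mathsf L)\ge1-1/k-c$.*

*(b) If $\beta(\mathsf L)=0$, then $\rho(\mathsf L)\ge2c-c^2$ when $c\le1/2$, and $\rho(\mathsf L)=1$ when $c>1/2$.*

*(c) If $\beta(\mathsf L)=0$ and $c\le1/2$, then for every $\gamma>0$ there is a strictly separable distribution on which every minimizing sequence in $\mathcal H_{\rm lin}$ eventually abstains with probability at least $1-\gamma$.*

The proof is in Appendix C. The distributions in (b) are also strictly separable, and for shift-invariant losses the bound is witnessed by exact minimizers. Part (c) shows that a careful choice among the minimizers does not restore consistency.

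The main step constructs a finite separable sample on which the surrogate risk is *coercive*, so that scaling up a perfect classifier is penalized. We use a linear classifier with two properties. First, its decision regions determine its scores up to scaling and a common affine term. Second, at least $\kappa$ labels nearly tie at each vertex of a simplex. Along any direction in which the risk stays bounded, Bayes-consistency forces the abstention score to keep up with the top label score at these vertices. Being affine, it then exceeds all label scores at the center, which is impossible.

Once this sample is available, a small weight on it keeps the parameters bounded. Nearby points with different labels then act like a single point with a noisy label.

### 4.2 Tightness

**Theorem 4 (Exact trade-off).** *Let $n\ge2$, $d\ge2$ and $c\in(0,1)$, and let $\mathsf L$ range over the standard convex surrogates. Then*
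$$\min_{\rho(\mathsf L)=0}\beta(\mathsf L)=(c^*-c)_+,\qquad \inf_{\beta(\mathsf L)=0}\rho(\mathsf L)=\begin{cases}0&\text{if }c\ge c^*,\\ 2c-c^2&\text{if }c<c^*\text{ and }c\le1/2,\\ 1&\text{if }1/2<c<c^*.\end{cases}$$
*In particular, a Bayes-consistent and realizable $\mathcal H_{\rm lin}$-consistent standard convex surrogate exists if and only if $c\ge c^*$.*

See Appendix B.3 for the proof. For two labels $c^*=0$, so the obstruction arises only in multi-class problems. For ten labels, $c^*=5/6$ in the plane and $c^*=8/9$ when $d\ge9$. The experiments of Mao et al. (2024a) use costs of at most $0.15$, far below these thresholds.

## 5 Necessity of the second stage and of minimizability gaps

The two-stage method of Mao et al. (2024a) solves every distribution used in our lower bounds. Consider a strictly separable distribution whose smallest atom has mass $a$. A first-stage linear predictor with logistic risk below $a\log2$ exists and makes no error. The second stage then minimizes $c\,\mathbb E[\exp(h_{n+1}(x)-\max_{y\in\mathcal Y}h_y(x))]$. Its infimum is zero, and any solution of value below $ca$ never abstains. Since the method is also Bayes-consistent, Theorem 4 separates two convex stages from one whenever $c<c^*$.

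Theorem 3 also limits what can be gained by improving the bounds (1). Let $c<c^*$, and let a Bayes-consistent standard convex loss satisfy (1) for $\mathcal H_{\rm lin}$ with a continuous $\Gamma$. On a realizable distribution, the left side of (1) is $\mathcal E_{\rm abs}(h)$. Passing to the limit along a minimizing sequence gives
$$\sup_{\text{strictly separable distributions}}\Gamma\big(\mathcal M_{\mathsf L}(\mathcal H_{\rm lin})\big)\ \ge\ 2c-c^2\ >\ c.$$
The minimizability gap therefore cannot be removed, even for noiseless data. This covers the cross-entropy surrogates of Mao et al. (2024a) with parameter $\mu\in[0,1]$, and every standard convex replacement for them.

## 6 Conclusion

For linear score-based abstention, one standard convex stage provides both consistency guarantees exactly when $c\ge1-1/\lfloor nd/(d+1)\rfloor$. Below this threshold, we determined the price of each guarantee.

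Our lower bounds do not cover $d=1$, and they lose one unit in $\kappa$ for losses that are neither symmetric nor shift-invariant. The hard distributions depend on the loss and may have very small margins. The obstruction is also specific to the score-based decision rule: it does not apply to rules that threshold a non-linear confidence, such as the largest softmax probability.

## Appendix A. Related work

Chow (1970) identified the Bayes rule for abstention. Consistent convex surrogates were given by Bartlett and Wegkamp (2008) for two labels, and by Ramaswamy et al. (2018), Fathony et al. (2018) and Charoenphakdee et al. (2021) for many labels. Cortes et al. (2016) proposed learning a separate rejector, and Ni et al. (2019) found obstacles to calibrating that formulation in the multi-class case. In the score-based formulation, calibration alone poses no such difficulty.

Long and Servedio (2013) showed that a Bayes-consistent classification loss can fail on linearly separable data. Zhang and Agarwal (2020) repaired this for one-versus-all losses by using piecewise linear scores. In ordinary classification one can also repair it by changing the convex loss. Theorem 3 shows that this option disappears with abstention.

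Mozannar et al. (2023) proved that realizable deferral with halfspaces is NP-hard. Their reduction uses an expert who is correct on part of the data. With a constant positive cost, finding a zero-loss linear hypothesis on a sample is a linear program, so our obstruction is not computational.

Our proofs draw on several earlier ideas. Embedding the decisions as points at which a polyhedral surrogate equals the target loss is the method of Finocchiaro et al. (2022). Lemma 5 lifts the centerpoint theorem of Rado (1946). Lemma 7 is a form of the triangle argument for indecomposability of polytopes (Shephard, 1963). Steering a convex minimizer with a few weighted points is familiar from Long and Servedio (2010) and Ben-David et al. (2012), whose hard distributions are not separable.

## Appendix B. Proofs of the upper bounds

For a probability vector $p$ on $\mathcal Y$, let $C_p(v)=\sum_yp_y\mathsf L(v,y)$ and $C_p^*=\inf_vC_p(v)$. Following Mao et al. (2024a), put $p_{n+1}=\theta$, and let $\bar p=\max_{a\le n+1}p_a$. Decision $a$ has conditional abstention loss $1-p_a$, so its excess loss is $\bar p-p_a$. Sums over $j$ and inner products range over $\mathcal Y$.

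### B.1 Proof of the $\mathcal H$-Consistency Bound (Theorem 1)

Since $1-1/m\le c$, we have $\Lambda(0)=c$. Also $\Lambda(e_j)=1$. Hence $C_p^*\le1-\bar p$. Fix $v$, let $a$ be its decision, and put $\Delta=C_p(v)-(1-\bar p)$. We prove that
$$\Delta\ge\frac{\bar p-p_a}{m+2}.\tag{4}$$
This implies $C_p^*=1-\bar p$, and taking expectations over $x$ gives the theorem.

The first branch of $\Lambda$ gives
$$\Delta\ \ge\ \bar p-\theta+\sum_j(\theta-p_j)(w_j)_+\ =\ (\bar p-\theta)(1-W)+\sum_j(\bar p-p_j)(w_j)_+.\tag{5}$$

**The case $a=n+1$.** All $w_j$ are at most $\tau$, and at most $m$ labels have $p_j>\theta$. The first form of (5) gives $\Delta\ge(\bar p-\theta)(1-m\tau)=(\bar p-\theta)/(m+1)$.

**The case $a\le n$ and $W\le1$.** Since $w_a>\tau$, the second form of (5) gives $\Delta\ge\tau(\bar p-p_a)$.

**The case $a\le n$ and $W>1$.** Choose $\sigma>0$ so that the numbers $\pi_j=(w_j-\sigma)_+$ sum to one. Let $S$ be their support and $s=|S|$. Then $\pi_a=\max_j\pi_j\ge1/s$. Since $w_j\le\sigma+\pi_j$,
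$$\Delta\ge(\Lambda(w)-1-\sigma)+\sum_j\pi_j(\bar p-p_j).\tag{6}$$
The first term is non-negative. If $s\le m$, this follows by using $S$ in the second branch of $\Lambda$. If $s\ge m+1$, it follows from
$$\Lambda(w)-1-\sigma\ge\theta(W-1)-\sigma\ge(\theta s-1)\sigma.$$
Thus (4) holds if $\pi_a\ge1/(m+2)$.

Otherwise $s\ge m+3$, and the first term of (6) is at least $2\theta\sigma$. If $\bar p\le2\theta$, then
$$\Delta\ge(\sigma+\pi_a)(\bar p-p_a)=w_a(\bar p-p_a)\ge\tau(\bar p-p_a).$$
If $\bar p>2\theta$, then $\pi_a<\theta<\bar p/2$, so $\Delta\ge\bar p-\langle p,\pi\rangle\ge\bar p-\pi_a\ge\bar p/2$. Both bounds imply (4). ∎

### B.2 Proof of Realizable $\mathcal H$-Consistency (Theorem 2)

**Lemma 5.** *For any affine functions $f_1,\dots,f_n$ on $\mathbb R^d$, there is an affine function $r$ such that, at every $x$, we have $r(x)\le\max_jf_j(x)$ and at most $\kappa$ indices $j$ satisfy $f_j(x)>r(x)$.*

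*Proof.* Write $f_j(x)=\langle a_j,x\rangle+b_j$. Since $(d+1)(n-\kappa-1)<n$, any $d+1$ subsets of $\mathcal Y$ of size $\kappa+1$ share an element. Helly's theorem states that finitely many convex sets in $\mathbb R^d$ have a common point if every $d+1$ of them do. Hence some point $a$ lies in $\operatorname{conv}\{a_j:j\in S\}$ for every $S$ of size $\kappa+1$.

Let $b$ be the maximum of $\sum_j\lambda_jb_j$ over probability vectors $\lambda$ with $\sum_j\lambda_ja_j=a$, and set $r(x)=\langle a,x\rangle+b$. Then $r$ is a convex combination of the $f_j$, so $r\le\max_jf_j$. For each $S$ of size $\kappa+1$, some feasible $\lambda$ is supported on $S$. Therefore $r\ge\sum_j\lambda_jf_j\ge\min_{j\in S}f_j$. ∎

**Lemma 6.** *Let $M=n/c$. Suppose that $w=z+\mathbf 1$ in (2), where $\max_jz_j\ge0$ and $z$ has at most $m$ positive coordinates. Then $\mathsf L_c(v,y)\le n+\max_jz_j-z_y$. If also $z_y\ge z_j+M$ for all $j\ne y$, then $\mathsf L_c(v,y)=0$.*

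*Proof.* We have $W\le n+m\max_jz_j$ and $m\theta\le1$. The first branch of $\Lambda$ is thus at most $n+\max_jz_j$, and the second is at most $2+\max_jz_j$. This gives the first claim.

For the second claim, we show that neither branch exceeds $w_y$. A set $S$ of size $s$ has $\sum_{j\in S}w_j\le sw_y-(s-1)M$. Its term in the second branch is therefore at most $w_y+(s-1)(1-M)/s\le w_y$. For the first branch, let
$$D=c+\theta W-w_y=-cz_y+\theta\sum_{j\ne y}(1+z_j)_+.$$
If $z_y\le M-1$, the sum vanishes, and $D\le0$ because $z_y\ge0$. Otherwise, let $s\le m-1$ be the number of $j\ne y$ with $z_j>0$. Then
$$D\le-cz_y+\theta(n-1)+\theta s(z_y-M).$$
If $s=0$, this is at most $-n+c+\theta(n-1)\le0$. If $s\ge1$, then $\theta s\le1-\theta=c$, so it is at most $\theta(n-1-M)\le0$. ∎

*Proof of Theorem 2.* Let $h^*\in\mathcal H_{\rm lin}$ have zero abstention loss. Since $c>0$, almost surely $y$ is the smallest label maximizing $h^*_j(x)$. For $\alpha>0$, put $f_j=\alpha h_j^*-Mj$, take $r$ from Lemma 5, and let
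$$h^\alpha=(f_1,\dots,f_n,\ r-1+\tau)\in\mathcal H_{\rm lin}.$$
Since $\kappa\le m$, Lemma 6 applies at every $x$ with $z_j=f_j(x)-r(x)$.

Almost surely $\max_jz_j-z_y\le Mn$, so the loss is bounded uniformly in $\alpha$. For $j>y$ we have $z_y-z_j\ge M$. For $j<y$ we have $h_y^*(x)>h_j^*(x)$, so the same inequality holds once $\alpha$ is large. The loss is thus eventually zero at almost every $(x,y)$, and bounded convergence gives $\mathcal E_{\mathsf L_c}(h^\alpha)\to0$.

Finally, (4) with $p=e_y$ reads $\mathsf L_{\rm abs}\le(m+2)\mathsf L_c$. ∎

### B.3 Proof of the Exact Trade-Off (Theorem 4)

The lower bounds are Theorem 3, and the case $c\ge c^*$ follows from Theorems 1 and 2. Assume $c<c^*$.

**The first identity.** Use the loss $\mathsf L_{c^*}$, built for the cost $c^*$. The abstention losses with costs $c$ and $c^*$ have the same realizable distributions. The second exceeds the first pointwise by an amount in $[0,c^*-c]$. Theorems 1 and 2 at cost $c^*$ therefore give, at cost $c$, that $\rho(\mathsf L_{c^*})=0$ and $\beta(\mathsf L_{c^*})\le c^*-c$.

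**The second identity.** For $c>1/2$, use $\mathsf L_c$ and the trivial bound $\rho\le1$. For $c\le1/2$, take any $\tau\in(0,1)$ in (2) and define the standard convex loss
$$\mathsf L(v,y)=\max\{c+\theta W,\ W\}-w_y.$$
The points $w=0$ and $w=e_j$ show that $C_p^*\le1-\bar p$. Using the first branch when $W\le1$ and the second when $W>1$, we get
$$\Delta=C_p(v)-(1-\bar p)\ge(\bar p-\theta)(1-W)_++\sum_j(\bar p-p_j)(w_j)_+.$$
If $v$ predicts label $a$, then $\Delta\ge\tau(\bar p-p_a)$. Suppose that $v$ abstains and that $\bar p=p_i>\theta$. Every $j\ne i$ has $p_j<c\le\theta$, so
$$\Delta\ge(\bar p-\theta)\big[(1-W)_++W-(w_i)_+\big]\ge(1-\tau)(\bar p-\theta).$$
Hence $\beta(\mathsf L)=0$.

The constant hypothesis with $w=0$ shows that $\mathcal E^*_{\mathsf L}(\mathcal H_{\rm lin})\le c$. If $v$ predicts a label $a\ne y$, then $\mathsf L(v,y)\ge W-w_y\ge w_a>\tau$. It follows that $\mathsf L_{\rm abs}\le c+\theta\mathsf L/\tau$ pointwise, and so $\rho(\mathsf L)\le c+\theta c/\tau$. This tends to $2c-c^2$ as $\tau\to1$. ∎

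## Appendix C. Proofs of the lower bounds

This appendix proves Theorem 3. Since $\kappa\ge2$, we have $n\ge3$. If $d>n-1$, we place the data in a subspace of dimension $n-1$, which leaves $\kappa$ unchanged. We may therefore assume $2\le d\le n-1$.

### C.1 Calibration and Recession Directions

For a probability vector $p$, define
$$A(p)=\big\{a\le n+1:\ \inf\{C_p(v):v_a=\max v\}=C_p^*\big\}.$$
There are finitely many decisions. So $A(p)$ is non-empty, and there is $\eta(p)>0$ such that
$$C_p(v)\le C_p^*+\eta(p)\quad\Longrightarrow\quad\operatorname{argmax}v\subseteq A(p).\tag{7}$$
A finite convex function is continuous, so the infimum defining $A(p)$ is unchanged if $v_a$ must be the unique maximum. Applying the definition of $\beta$ to a distribution with a single input gives
$$a\in A(p)\quad\Longrightarrow\quad\bar p-p_a\le\beta(\mathsf L).\tag{8}$$

For parts (b) and (c), we have $\beta(\mathsf L)=0$. For part (a), we suppose for contradiction that $\rho(\mathsf L)=0$ and $\beta(\mathsf L)<1-1/k-c$. In both situations, (8) gives $A(p)=\{n+1\}$ whenever $p$ is uniform on $k$ labels. Also $A(e_y)=\{y\}$, by (8) in the first situation, and by applying $\rho(\mathsf L)=0$ to a point mass in the second. Thus:

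- **(C1)** $A(e_y)=\{y\}$ for every label $y$.
- **(C2)** Every set of $\kappa$ labels contains the support of some $p$ with $A(p)=\{n+1\}$.

The only other information we will use is (8) for $p$ supported on $\{1,2,3\}$. These facts do not depend on how ties are broken, so we may rename the labels.

Let $K_y=\{v:\sup_{t\ge0}\mathsf L(tv,y)<\infty\}$. This is a closed convex cone, and for $v\in K_y$ the map $t\mapsto\mathsf L(v'+tv,y)$ is non-increasing for every $v'$ (Rockafellar, 1970, Section 8). Consequently,
$$A(p)=\{a\}\ \text{ and }\ v\in\bigcap_{y:\,p_y>0}K_y\quad\Longrightarrow\quad v_a=\max v.\tag{9}$$
Indeed, if $v'$ satisfies the premise of (7), so does $v'+tv$ for all $t\ge0$. Its $a$-th coordinate is therefore maximal. Divide by $t$ and let $t\to\infty$.

**Removing common shifts.** Let $Y_\pm=\{y:\pm\mathbf 1\notin K_y\}$ and $\widetilde{\mathsf L}(v,y)=\inf_t\mathsf L(v+t\mathbf 1,y)$. The latter is a shift-invariant convex surrogate. We distinguish three cases.

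*Case 1: $Y_+$ or $Y_-$ is empty.* Then $\mathsf L(v+t\mathbf 1,y)$ decreases to $\widetilde{\mathsf L}(v,y)$ for all labels at once, as $t\to+\infty$ or as $t\to-\infty$. The two losses have the same sets $A(p)$.

*Case 2: $Y_+$ and $Y_-$ are distinct singletons.* For a standard loss, each of these sets is empty or equal to $\mathcal Y$. Hence $\mathsf L$ is not standard, $k=\kappa-1$ and $n\ge4$. Rename the labels so that $Y_+=\{n\}$, and write $Y_-=\{n'\}$. As in Case 1, the two losses have the same set $A(p)$ when $p_n=0$ or $p=e_n$. Every set of $\kappa$ labels contains $k$ labels other than $n$. So $\widetilde{\mathsf L}$ satisfies (C1) and (C2), and the sets $A(p)$ for $p$ supported on $\{1,2,3\}$ are unchanged.

*Case 3: all other losses.* After renaming, either $1\in Y_+\cap Y_-$, or label $1$ lies in one of these sets and labels $2,3$ lie in the other.

In Cases 1 and 2, every strictly separable distribution satisfies
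$$\mathcal E_{\widetilde{\mathsf L}}(h)=\inf_{\psi\text{ affine}}\mathcal E_{\mathsf L}(h+\psi\mathbf 1).$$
In Case 1, use constant functions $\psi$. In Case 2, use $\psi=t(f_{n'}-f_n)$ with $t\to\infty$, where $f$ strictly separates the data; the losses of the other labels are shift-invariant. Hence every minimizing sequence for $\mathsf L$ is minimizing for $\widetilde{\mathsf L}$. Conversely, every minimizer for $\widetilde{\mathsf L}$ makes the same decisions as some minimizing sequence for $\mathsf L$.

In Cases 1 and 2, we therefore replace $\mathsf L$ by $\widetilde{\mathsf L}$ and minimize over $V=\{h\in\mathcal H_{\rm lin}:h_{n+1}\equiv0\}$. In Case 3, we keep $\mathsf L$ and set $V=\mathcal H_{\rm lin}$. Fix a norm on the finite-dimensional space $V$.

### C.2 A Rigid Linear Classifier

Identify $\mathbb R^d$ with $\{x\in\mathbb R^{d+1}:\sum_ix_i=0\}$. Put label $y$ in the group $i(y)\in\{1,\dots,d+1\}$ with $i(y)\equiv y\pmod{d+1}$. At least $n-\lceil n/(d+1)\rceil=\kappa$ labels lie outside any one group. For $\delta>0$, let $t_y=1+\delta y$ and define
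$$f_y(x)=x_y\quad(y\le d+1),\qquad f_y(x)=2f_{y-d-1}(x)-t_y\quad(d+1<y\le n).$$
Let $P_y$ be the closed convex set where $f_y$ is maximal, and $U_y$ the open set where it is the unique maximum.

The scores in group $i$ are increasing affine functions of $x_i$. Their slopes double, and consecutive ones cross at the increasing heights $t_y$. Their maximum $\Phi_i(x_i)$ is an increasing bijection of $\mathbb R$, with $\Phi_i(s)\ge s$ and equality for $s\le1$. Label $y$ attains the maximum of its group exactly when that maximum lies in
$$T_y=[t_y,\ t_{y+d+1}].$$
Here the left endpoint is read as $-\infty$ if $y\le d+1$, and the right endpoint as $+\infty$ if $y+d+1>n$.

For $t\ge1$ and a non-empty proper subset $R$ of the groups, define a point $x(R,t)$ as follows. Its coordinates in $R$ are $\Phi_i^{-1}(t)\in[1,t]$. The other coordinates share the negative value that makes the sum zero. Then
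$$x(R,t)\in P_y\quad\Longleftrightarrow\quad i(y)\in R\ \text{ and }\ t\in T_y.\tag{10}$$
In particular, $x(\{i(y)\},t_y+\delta/2)\in U_y$. So $U_y$ is non-empty, and by convexity it is dense in $P_y$. For $y\le d+1$, the cell $P_y$ contains
$$Q_y=\{x:x_y=\max_ix_i\le1\}.$$
This set contains $0$ and does not depend on $\delta$.

**Lemma 7 (Rigidity).** *Let $g_1,\dots,g_n$ be affine functions with $g_y=g_{y'}$ on $P_y\cap P_{y'}$ for all $y,y'$. Then there are $\alpha\in\mathbb R$ and an affine function $\psi$ with $g_y=\alpha f_y+\psi$ for all $y$.*

*Proof.* Call two labels *adjacent* if at some point they are the only maximal labels. In that case $P_y\cap P_{y'}$ contains a relatively open part of the hyperplane $\{f_y=f_{y'}\}$, so $g_y=g_{y'}$ on the whole hyperplane. Since $d\ge2$, sets of two groups are proper subsets. By (10), the following pairs are adjacent:

- distinct $y,y'\le d+1$, at $x(\{y,y'\},1)$;
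- $y$ and $y-d-1$ for $y>d+1$, at $x(\{i(y)\},t_y)$;
- $y$ and $y-1$ for $y>d+1$, at $x(\{i(y),i(y-1)\},t_y+\delta/2)$.

The first family gives $g_y-g_{y'}=\alpha_{yy'}(x_y-x_{y'})$ for some constants $\alpha_{yy'}$. For $3\le y\le d+1$, it follows that
$$\alpha_{12}(x_1-x_2)+\alpha_{2y}(x_2-x_y)=\alpha_{1y}(x_1-x_y).$$
The functions $x_1-x_2$ and $x_2-x_y$ are linearly independent, so $\alpha_{1y}=\alpha_{12}$. The claim thus holds for $y\le d+1$, with $\alpha=\alpha_{12}$ and $\psi=g_1-\alpha f_1$.

For $y>d+1$, we argue by induction. The affine function $g_y-\alpha f_y-\psi$ vanishes on $\{f_y=f_{y-d-1}\}$ and on $\{f_y=f_{y-1}\}$. The first equation involves only $x_{i(y)}$, while the second also involves $x_{i(y-1)}$. These two coordinates are linearly independent because $d\ge2$. The hyperplanes are therefore distinct, and the function is zero. ∎

### C.3 A Separable Sample with Coercive Risk

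**Lemma 8.** *For some $\delta>0$, there is a finite set $Z$ of pairs $(x,y)$ with $x\in U_y$ such that*
$$G(h)=\frac1{|Z|}\sum_{(x,y)\in Z}\mathsf L(h(x),y)$$
*has compact sublevel sets in $V$.*

*Proof.* We first show that, for some $\delta$, no unit vector $g\in V$ satisfies
$$g(x)\in K_y\quad\text{for all }y\in\mathcal Y\text{ and all }x\in P_y.\tag{11}$$
Suppose instead that such a vector $g^\delta$ exists for every $\delta$. By (C1) and (9), $g_y^\delta$ is a maximal coordinate on $P_y$. Lemma 7 gives $g_y^\delta=\alpha^\delta f_y+\psi^\delta$ for $y\le n$. Along a sequence $\delta\to0$, the vectors $g^\delta$ converge to a unit vector $g$. The first two coordinates show that $\alpha^\delta$ and $\psi^\delta$ converge, say to $\alpha$ and $\psi$. In particular, $g_y(x)=\alpha x_y+\psi(x)$ for $y\le d+1$. Since the cones are closed,
$$g(x)\in K_y\quad\text{for }y\le d+1\text{ and }x\in Q_y.\tag{12}$$

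For $j\le d+1$, let $z^j=\mathbf 1-(d+1)e_j$ and $R_j=\{1,\dots,d+1\}\setminus\{j\}$. If $y$ is outside group $j$, then $x(R_j,t_y)\in P_y$ by (10), and this point tends to $z^j$ as $\delta\to0$. Hence $g(z^j)\in K_y$ for every label outside group $j$. There are at least $\kappa$ such labels. By (C1), (C2) and (9), their coordinates and coordinate $n+1$ are all maximal in $g(z^j)$. Therefore
$$g_{n+1}(z^j)=\alpha+\psi(z^j)\qquad(j=1,\dots,d+1).$$
The points $z^j$ affinely span the input space, so $g_{n+1}=\alpha+\psi$ everywhere.

By (12) and (9), $g_1(0)\ge g_{n+1}(0)$, which gives $\alpha\le0$. At $z^2$, the inequality $g_1\ge g_2$ gives $(d+1)\alpha\ge0$. Thus $\alpha=0$. The coefficients of the $f_y$ stay bounded as $\delta\to0$, so $g=\psi\mathbf 1$.

In Cases 1 and 2, $g_{n+1}\equiv0$ gives $\psi=0$. In Case 3, (12) gives $\psi\le0$ on $Q_y$ for $y\in Y_+$ and $\psi\ge0$ on $Q_y$ for $y\in Y_-$, whenever $y\le d+1$. So $\psi$ vanishes either on $Q_1$, which has non-empty interior, or on both $Q_1\cap Q_2$ and $Q_1\cap Q_3$, which span distinct hyperplanes. Again $\psi=0$. This contradicts $\|g\|=1$.

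Fix $\delta$ for which (11) has no unit solution. Consider the closed subsets $\{g:g(x)\in K_y\}$ of the unit sphere, indexed by the pairs $(x,y)$ with $x\in U_y$. Since $U_y$ is dense in $P_y$, their intersection is empty. By compactness, finitely many of them have empty intersection. Let $Z$ index these.

If $G$ had an unbounded sublevel set, convexity would give a unit vector $g$ with $G(tg)$ bounded for $t\ge0$. The terms of $G$ are non-negative, so $g(x)\in K_y$ for all $(x,y)\in Z$. This contradicts the choice of $Z$. ∎

We fix $\delta$, $Z$ and $G$ from now on. Every example $(x,y)$ used below has $x\in U_y$, or has $y=1$ and $x\in P_1$. Any finite set of such examples is strictly separable: raise $f_1$ slightly and take a very negative constant abstention score.

### C.4 Simulating Label Noise

**Lemma 9.** *Fix examples $(x_i,y_i)_{i\le N}$, a compact set $\Omega\subset(0,\infty)^N$ and $\eta>0$. For $\omega\in\Omega$, let $F_\omega(h)=\sum_i\omega_i\mathsf L(h(x_i),y_i)$. For every sufficiently small $\epsilon>0$, there are $r_0>0$ and a compact set $\mathcal B\subset V$ with the following property. If $\omega\in\Omega$ and $F'_\omega$ is obtained by moving each $x_i$ by at most $r_0$, then $F'_\omega+\epsilon G$ attains its minimum on $V$, and every minimizer $h$ satisfies*
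$$h\in\mathcal B\qquad\text{and}\qquad F_\omega(h)\le\inf_VF_\omega+\eta.$$

*Proof.* The map $\omega\mapsto\inf_VF_\omega$ is finite and concave on $(0,\infty)^N$, hence continuous. By compactness, there is a finite set $\mathcal T\subset V$ that contains, for each $\omega\in\Omega$, some $g$ with $F_\omega(g)<\inf_VF_\omega+\eta/4$. Take any $\epsilon>0$ with $\epsilon\max_{\mathcal T}G\le\eta/4$, and let
$$\mathcal B=\mathcal T\cup\Big\{h\in V:\ G(h)\le G(0)+\epsilon^{-1}\max_{\omega\in\Omega}F_\omega(0)\Big\}.$$
By Lemma 8, $\mathcal B$ is compact and the minimum is attained. Since $F'_\omega(0)=F_\omega(0)$, comparison with the zero hypothesis places every minimizer in $\mathcal B$.

By uniform continuity, choose $r_0$ so that $|F'_\omega-F_\omega|\le\eta/4$ on $\mathcal B$ for all $\omega\in\Omega$. For a minimizer $h$ and the corresponding $g\in\mathcal T$,
$$F_\omega(h)\le F'_\omega(h)+\frac\eta4\le F'_\omega(g)+\epsilon G(g)+\frac\eta4\le\inf_VF_\omega+\eta.\qquad∎$$

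*Proof of Theorem 3 (a) and (c).* Let $p$ be supported on $\{1,2,3\}$. Apply Lemma 9 to $F(h)=C_p(h(0))$ with $\eta=\eta(p)$. By (7), every $h$ in the compact set $\{h\in\mathcal B:F(h)\le C_p^*+\eta\}$ satisfies $\operatorname{argmax}h(0)\subseteq A(p)$. This condition is open. After shrinking $r_0$, all these $h$ satisfy $\operatorname{argmax}h(x)\subseteq A(p)$ for $\|x\|\le r_0$.

For each $y$ in the support of $p$, choose $x^y\in U_y$ with $\|x^y\|\le r_0$. This is possible because $0\in P_y$. Give $(x^y,y)$ weight $p_y$, spread weight $\epsilon$ uniformly over $Z$, and normalize. The resulting distribution is strictly separable, and each minimizer satisfies $\operatorname{argmax}h(x^y)\subseteq A(p)$ for all these $y$. A minimizing sequence in $V$ is bounded and has only minimizers as limit points, so it eventually satisfies the same condition.

For (c), take $p$ uniform on $\{1,2,3\}$. Since $c<2/3$, (8) gives $A(p)=\{n+1\}$. The abstention probability is eventually at least $1/(1+\epsilon)$, and $\epsilon$ can be arbitrarily small.

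For (a), take $p=(1-q)e_1+qe_2$ with $q=1/(2k)$. Label $2$ has excess loss at least $1-1/k$, which exceeds the assumed bound on $\beta$. So $2\notin A(p)$, and the example $(x^2,2)$ eventually incurs loss at least $c$. This contradicts $\rho(\mathsf L)=0$. ∎

### C.5 Proof of the Sharp Lower Bound on Separable Data (Theorem 3 (b))

We simulate a label distribution at which two decisions are equally good. We then tilt the minimizer so that almost all of the mass receives the decision that is worse for its label.

**The label distribution.** If $c\le1/2$, let $J=\{2,3\}$, $b=n+1$ and $q^*=c$. If $c>1/2$, let $J=\{2\}$, $b=2$ and $q^*=1/2$. Define
$$p^q=(1-q)e_1+\frac q{|J|}\sum_{j\in J}e_j.$$
Take a small $\xi>0$, and put $q_\pm=q^*\pm\xi$ and $I=[q_-,q_+]$. By (8),
$$A(p^{q_-})=\{1\},\qquad A(p^{q_+})=\{b\},\qquad A(p^{q^*})\subseteq\{1,b\}.$$
Let $\eta^*=\eta(p^{q^*})$. For $q\in I$, we have $\lambda^{-1}C_{p^{q^*}}\le C_{p^q}\le\lambda C_{p^{q^*}}$, with $\lambda\to1$ as $\xi\to0$. Hence, for small $\xi$,
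$$C_{p^q}(v)\le C^*_{p^q}+\frac{\eta^*}2\quad\Longrightarrow\quad C_{p^{q^*}}(v)\le\lambda^2C^*_{p^{q^*}}+\frac{\lambda\eta^*}2\le C^*_{p^{q^*}}+\eta^*.\tag{13}$$

**The tilt.** For $j\in J$, let $o^j=x(\{1,j\},1)\in P_1\cap P_j$, and define
$$F_q(h)=C_{p^q}(h(0))+\xi\sum_{j\in J}\mathsf L(h(o^j),1).$$
The points $0$ and $(o^j)_{j\in J}$ are affinely independent, so the values of $h$ at them can be chosen separately. A hypothesis within $\eta$ of $\inf_VF_q$ is therefore within $\eta$ of the infimum of each term. Apply Lemma 9 to the family $(F_q)_{q\in I}$, with $\epsilon\le\xi$ and
$$\eta=\min\big\{\eta^*/2,\ \eta(p^{q_-}),\ \eta(p^{q_+}),\ \xi\,\eta(e_1)\big\}.$$

Write $u_h=h_1-h_b$. The set $\mathcal N=\{(q,h)\in I\times\mathcal B:F_q(h)\le\inf_VF_q+\eta\}$ is compact. By (7), (13) and compactness, there is $\nu>0$ such that, after shrinking $r_0$, every $(q,h)\in\mathcal N$ satisfies:

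1. $u_h(o^j)\ge\nu$ for all $j\in J$;
2. $u_h(0)\ge\nu$ if $q=q_-$, and $u_h(0)\le-\nu$ if $q=q_+$;
3. $\operatorname{argmax}h(x)\subseteq\{1,b\}$ whenever $\|x\|\le r_0$.

Choose $\zeta\in(0,1)$ with $\|\zeta o^j\|<r_0$ for all $j\in J$. Since $\zeta o^j\in P_j$, we can choose $x^j\in U_j$ with $\|x^j\|<r_0$ and
$$|u_h(x^j)-u_h(\zeta o^j)|<\zeta\nu/2\qquad\text{for all }h\in\mathcal B.$$
Define $\mathcal D_q$ by normalizing the following weights: $1-q$ on $(0,1)$, $q/|J|$ on each $(x^j,j)$, $\xi$ on each $(o^j,1)$, and $\epsilon$ spread uniformly over $Z$. This distribution is strictly separable, and the total weight before normalization is at most $1+3\xi$. Its set $\mathcal S_q$ of surrogate minimizers in $V$ is non-empty and convex. By Lemma 9, $\{q\}\times\mathcal S_q\subseteq\mathcal N$.

**Choosing $q$.** The objective is jointly continuous in $(q,h)$, so $\{(q,h):q\in I,\ h\in\mathcal S_q\}$ is compact. The two sets
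$$I_\pm=\big\{q\in I:\ \pm\big(u_h(0)+\zeta\nu/2\big)\ge0\text{ for some }h\in\mathcal S_q\big\}$$
are therefore closed. They cover $I$, and both are non-empty by property 2. Since $I$ is connected, they share a point $q$. By convexity of $\mathcal S_q$, some minimizer $h$ for $\mathcal D_q$ has $u_h(0)=-\zeta\nu/2$. Property 1 then gives
$$u_h(x^j)>(1-\zeta)u_h(0)+\zeta u_h(o^j)-\zeta\nu/2\ge0.$$
By property 3, $h$ takes decision $b$ at $0$, where the true label is $1$. It predicts label $1$ at each $x^j$, where the true label is $j$. Consequently,
$$\mathcal E_{\rm abs}(h)\ge\frac{(1-q)c+q}{1+3\xi}\quad\text{if }c\le\tfrac12,\qquad\quad\mathcal E_{\rm abs}(h)\ge\frac1{1+3\xi}\quad\text{if }c>\tfrac12.$$
Since $|q-q^*|\le\xi$, letting $\xi\to0$ gives the bounds $2c-c^2$ and $1$. ∎
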